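# Adam Needs Only the Square Root of the Block Condition Number: A Multiscale Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic with block-diagonal Hessian, Zhang et al. (2024) bounded the complexity of Adam with a frozen second moment by $O(r\bar\kappa\log(1/\delta))$. Here $\bar\kappa$ is the largest block condition number, and $r$ is an unbounded factor that depends on the initial point. We prove that Adam, with suitable scalar hyperparameters, needs only $\sqrt{\bar\kappa}$ iterations up to logarithmic factors, from every initial point. (i) If the learning rate and the stabilizer $\epsilon$ are both scheduled, the total count has this order, which is optimal among deterministic first-order methods. (ii) If $\epsilon>0$ is an arbitrary constant and only the learning rate is scheduled, the same rate holds with a polynomial additive cost that does not depend on the accuracy. We also show that no choice of momentum or schedule gives such a bound when the second moment is frozen.

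## 1 Introduction

Adam [2] trains Transformers much faster than SGD does. Zhang et al. [1] traced this gap to *block heterogeneity*: the diagonal blocks of the Hessian have very different spectra. Their main theorem models the effect on block-diagonal quadratics. Gradient descent (GD) pays for the global condition number $\kappa$, whereas Adam with $\beta_1=0$ and $\beta_2=1$ pays for $r\bar\kappa$. They asked whether the factor $r$ can be improved. It is still present in a 2026 account of the result [3].

The bound leaves two gaps. **First,** $r$ can cancel the advantage it is meant to explain. It can equal $\kappa^2$, and under Gaussian initialization it is typically at least of order $d^2$, even for the identity Hessian. **Second,** a single block can be solved in about $\sqrt{\bar\kappa}$ iterations, so linear dependence on $\bar\kappa$ need not be optimal.

Can Adam solve all the blocks almost as fast as an optimal method solves one? We show that it can. Let $J$ be the number of curvature scales among the blocks. It can always be taken at most $1+\log_2\kappa$, and at most the number of blocks.

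- **A nearly optimal complexity.** From any initial point, Adam reaches accuracy $\delta$ in
$$O\big(J\sqrt{\bar\kappa}\,[\log(1/\delta)+J\log(2\bar d\bar\kappa J)]\big)$$
iterations, where $\bar d$ is the largest block size (Theorem 1). There is no factor $r$, and the dimension appears only in a logarithm.
- **The same rate from a learning-rate schedule alone.** For constant $\beta_1,\beta_2$ and any constant $\epsilon>0$, the count is $O(J\sqrt{\bar\kappa}\log(1/\delta))$ plus a term independent of $\delta$ (Theorem 2).
- **The second moment has to move.** With $\beta_2=1$, Adam can need $\Omega(\sqrt\kappa)$ iterations when $\bar\kappa=1$, whatever its other hyperparameters are (Proposition 1).

We use the update rule of [1, Algorithm 3], but with different hyperparameters from those in the theorem of [1]. Proposition 1 shows that some such change is unavoidable.

## 2 Problem Settings and Initial Attempts

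### 2.1 Problem Settings

**Notations.** The loss is
$$\mathcal L(w)=\tfrac12w^THw-h^Tw,\qquad H=\operatorname{diag}(H_1,\dots,H_L)\succ0,$$
on $\mathbb R^d$, with minimizer $w^*$ and minimum $\mathcal L^*$. Block $H_l$ has size $d_l$, largest eigenvalue $\lambda_{l,1}$ and condition number $\kappa_l$. We write $\bar d=\max_ld_l$, $\bar\kappa=\max_l\kappa_l$, and $\kappa$ for the condition number of $H$. The norm $\|\cdot\|$ is Euclidean. Squares, roots and quotients of vectors are entrywise.

**Setups.** Let $g^t=\nabla\mathcal L(w^t)$. Adam without bias correction starts from $m^0=g^0$ and $v^0=(g^0)^2$, and iterates
$$
\begin{aligned}
w^{t+1}&=w^t-\eta_tu^t,\qquad u^t=\frac{m^t}{\sqrt{v^t}+\epsilon_t},\\
m^{t+1}&=\beta_1m^t+(1-\beta_1)g^{t+1},\qquad v^{t+1}=\beta_2v^t+(1-\beta_2)(g^{t+1})^2 .
\end{aligned}\tag{1}
$$
The scalars $\eta_t,\epsilon_t$ are fixed in advance and shared by all coordinates. The moments are never reset.

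**Assumption 1** (Spectral bands). We are given $K\ge1$, $0<\Lambda_1<\dots<\Lambda_J$ and $R>0$ with $\|w^0-w^*\|_\infty\le R$. Each block has an index $j$, called its *band*, such that its eigenvalues lie in $[\Lambda_j/K,\Lambda_j]$.

This does not restrict $H$ or $w^0$, because two choices are always available:

1. Take the distinct values of $\lambda_{l,1}$. Then $K=\bar\kappa$ and $J\le L$.
2. Take $J=1+\lfloor\log_2\kappa\rfloor$ and $\Lambda_j=2^{j-J}\lambda_{\max}(H)$. Every $\lambda_{l,1}$ lies in some $(\Lambda_j/2,\Lambda_j]$, so $K=2\bar\kappa$ works.

In both cases $\Lambda_J/\Lambda_1\le\kappa$. Our schedules use only $K$, the $\Lambda_j$, $R$, $\bar d$ and the target accuracy. They do not use the partition into blocks.

For $\delta\in(0,1)$, we call $w$ *$\delta$-accurate* if $\|w-w^*\|_\infty\le\delta R$. When $R=\|w^0-w^*\|_\infty$, this implies
$$\frac{\mathcal L(w)-\mathcal L^*}{\mathcal L(w^0)-\mathcal L^*}\le d\kappa\delta^2 .$$
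Passing to the relative loss used in [1] therefore adds only $O(\log(d\kappa))$ to $\log(1/\delta)$.

### 2.2 A Frozen Second Moment Is Not Enough

Theorem 1 of [1] concerns $\beta_1=0$, $\beta_2=1$, $\epsilon=0$. It gives a contraction of the loss gap by $1-1/(r\bar\kappa)$ per step, where
$$r=\left(\frac{\max_{l,i}|g^0_{l,i}|/\lambda_{l,1}}{\min_{l,i}|g^0_{l,i}|/\lambda_{l,1}}\right)^2 .$$
A natural first attempt is to keep $\beta_2=1$ and add momentum or a schedule. This cannot remove the polynomial dependence on $r$.

**Proposition 1** (Lower bound for single learning rates and for $\beta_2=1$). For every $\kappa>1$ and $T\ge1$ there is an instance with condition number $\kappa$, $\bar\kappa=\bar d=1$ and $r=\kappa^2$ on which
$$\mathcal L(w^T)-\mathcal L^*\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2T}\big(\mathcal L(w^0)-\mathcal L^*\big).$$
This holds for every method with $w^{t+1}\in w^0+\operatorname{span}(g^0,\dots,g^t)$. It also holds for (1) with $\beta_2=1$ and arbitrary $\beta_1$, $\eta_t$ and $\epsilon_t\ge0$.

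Thus these methods need $\Omega(\sqrt\kappa)=\Omega(r^{1/4})$ iterations in the worst case, even when every block is perfectly conditioned.

### 2.3 Motivation: One Scale at a Time

Take $\beta_1=\beta_2<1$ and hold the ratio $\eta/\epsilon$ fixed. A block whose gradients are much smaller than $\epsilon$ follows the heavy-ball method up to a small error. The blocks then fall into three groups.

- Blocks whose curvature matches $\eta/\epsilon$ converge at the accelerated rate.
- Flatter blocks that have already been solved stay close to their minimizers.
- Stiffer blocks can be unstable, but the second moment limits their motion to $\eta$ per coordinate per step.

The last point separates Adam from GD, under which an unstable block grows exponentially. It lets us sweep $\eta/\epsilon$ downward and visit each band once. The difficulty is to ensure that a block has small gradients, relative to $\epsilon$, when its turn comes. Our two theorems arrange this in different ways.

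## 3 Main Results

In Theorems 1 and 2 we take
$$\theta=\frac1{4\sqrt K},\qquad \beta_1=\beta_2=\beta=1-\theta .$$
All proofs are in Appendix B.

### 3.1 Adam Attains the Optimal Blockwise Rate up to Logarithms

**Theorem 1** (Upper bound for Adam with scheduled $\eta$ and $\epsilon$). Let Assumption 1 hold. Put $\Gamma=3\sqrt{\bar d}/\theta^3$, and let $n$ be the least positive integer with
$$\sqrt{2K\bar d}\,\Big(\frac{1+n\Gamma}{\theta}\Big)^Je^{-\theta n/12}\le\delta.\tag{2}$$
Run (1) for $J$ stages of $n$ steps, using in stage $j$
$$\eta=\Gamma(1+n\Gamma)^{j-1}R,\qquad \epsilon=4\theta\Lambda_j\eta .$$
Then $w^T$ is $\delta$-accurate, where
$$T=Jn=O\Big(J\sqrt K\,\big[\log(1/\delta)+J\log(2\bar dKJ)\big]\Big).$$

For a bounded number of blocks, the first choice of bands gives $O(\sqrt{\bar\kappa}\log(2\bar d\bar\kappa/\delta))$, with no dependence on $\kappa$. For any number of blocks, the second choice costs at most an extra factor $O(\log^2(2\kappa)\log\log(4\kappa))$.

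The power of $\bar\kappa$ is optimal already for one block. For $K\ge2$ and $\delta\le1/2$, every deterministic first-order method needs $\Omega(\sqrt K\log(1/\delta))$ gradients to reach relative loss $\delta$ on some quadratic with condition number at most $K$. A dimension proportional to that count suffices [4].

### 3.2 A Learning-Rate Schedule Alone Gives the Same Rate

Theorem 1 makes gradients small relative to $\epsilon$ by enlarging $\epsilon$. We can instead keep $\epsilon$ fixed and shrink the gradients by decaying the learning rate. Define
$$\bar\eta_j=\frac{\epsilon}{4\theta\Lambda_j},\qquad \underline\eta_j=\frac{\theta\epsilon}{32\Lambda_j},\qquad \bar\eta_0=\max\{R,\bar\eta_1\},\qquad k_j=\Big\lceil\log_2\frac{\bar\eta_{j-1}}{\underline\eta_j}\Big\rceil .$$
With $P=\sum_{j=1}^J(k_j+2)$ and $A=\max\{10,\sqrt K\epsilon/(\Lambda_1R)\}$, set
$$N_1=\Big\lceil\frac{200K\bar d}\theta\Big\rceil,\qquad N_2=\Big\lceil4N_1\ln\frac{10\bar d}{\theta^3}\Big\rceil,\qquad N_3=\Big\lceil\frac{12}\theta\ln\frac{A}{\theta^P\delta}\Big\rceil .$$
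The schedule has $J$ cycles. Cycle $j$ consists of three phases.

1. **Decay.** For $i=1,\dots,k_j$, take $N_1$ steps with $\eta=\max\{2^{-i}\bar\eta_{j-1},\underline\eta_j\}$.
2. **Hold.** Take $N_2$ steps with $\eta=\underline\eta_j$.
3. **Plateau.** Take $N_3$ steps with $\eta=\bar\eta_j$.

**Theorem 2** (Upper bound for Adam with constant $\beta_1,\beta_2,\epsilon$). Let Assumption 1 hold, and let $\epsilon_t=\epsilon>0$ be arbitrary. The last iterate $w^T$ of this schedule is $\delta$-accurate, and
$$T\le48J\sqrt K\ln(1/\delta)+T_0,\qquad T_0=O\big(J^2\bar dK^{3/2}\ell\big),$$
where $\ell=\ln(2\bar dK\Lambda_J/\Lambda_1)+|\ln(\epsilon/(\Lambda_1R))|$.

The coefficient of $\ln(1/\delta)$ is the quantity bounded in [1]. Theorem 2 replaces $r\bar\kappa$ by
$$O\big(\min\{L,\log(2\kappa)\}\sqrt{\bar\kappa}\big),$$
which is independent of the initial point and of the block sizes. If $\epsilon\le4\theta\Lambda_1R$, no learning rate exceeds $R$.

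On the instance of Proposition 1 we can take $R=1$, and all initial errors are at least $1/\kappa$. The relative loss of a $\delta$-accurate point is therefore at most $\kappa^2\delta^2$. With $\epsilon=1$, Theorem 2 reaches any fixed relative loss in $O(\log^3(2\kappa))$ steps. This is an exponential separation from GD with any momentum and any schedule.

### 3.3 Removing $r$ Does Not Require Momentum

Momentum supplies the square root, but the sweep alone removes $r$. Without momentum, the argument also covers non-quadratic blocks.

**Proposition 2** (Upper bound for $\beta_1=0$). Let $\mathcal L$ be a sum of functions of disjoint coordinate blocks of size at most $\bar d$. Suppose each is $\Lambda_j$-smooth and $\Lambda_j/K$-strongly convex for some $j\le J$, and $\|w^0-w^*\|_\infty\le R$. For $\beta_1=0$ and any $\beta_2\in[0,1)$, there is a schedule $(\eta_t,\epsilon_t)$ that makes $w^T$ $\delta$-accurate with
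$$T=O\Big(JK\Big[\log\frac1\delta+J\log\frac{2\bar dKJ}{1-\beta_2}\Big]\Big).$$

**Table 1.** Iteration bounds for block-diagonal quadratics, up to constants.

| Optimizer | Initial point | Iterations |
|---|---|---|
| GD | any | $\kappa\log(1/\delta)$ |
| Adam, $\beta_1=0,\ \beta_2=1$ [1] | almost any | $r\bar\kappa\log(1/\delta)$ |
| Adam with momentum [6] | near $w^*$ | $\sqrt\kappa\log(1/\delta)$ as $\delta\to0$ |
| Adam, Theorem 1 | any | $J\sqrt{\bar\kappa}\,[\log(1/\delta)+J\log(2\bar d\bar\kappa J)]$ |
| Adam, Theorem 2 | any | $J\sqrt{\bar\kappa}\log(1/\delta)+T_0$ |

**Remark: the scope of the results.** The limit cycles for $\beta_2<1$ recalled in [1, Proposition 2] concern a constant learning rate and $\epsilon=0$, so they do not conflict with our bounds. Our guarantees concern the last iterate of a schedule that depends on $\delta$, and the loss need not decrease along the way. In Theorem 1 the learning rate grows by the factor $(1+n\Gamma)^{J-1}$, which is quasi-polynomial when $J\approx\log\kappa$. That schedule is a complexity result rather than a training recipe. Theorem 2 avoids the growth at the price of $T_0$. If $r\sqrt{\bar\kappa}$ is smaller than our logarithmic factors, the bound of [1] can be the smaller one.

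**What remains open?** We do not know whether the factor $J$ is necessary. We also do not know whether $T_0$ can be made polylogarithmic in $\bar d$ when $\epsilon$ is constant.

## 4 Conclusion

With exact gradients and a block-diagonal Hessian, suitably scheduled Adam has complexity $\sqrt{\max_l\kappa_l}$ up to logarithms, from every initial point. The proof does not require the second moment to learn a good preconditioner. It only uses the second moment to contain the stiff blocks while the flatter ones are being solved.

## A Related Works

**Adam on quadratics.** Our problem and the blockwise viewpoint come from [1]. Das et al. [5] analyze momentum-free Adam with a stabilizer that depends on the coordinate and the iteration. With constant probability over the initial point, their effective condition number is $O(\min\{d,\kappa\})$ for diagonal Hessians and $O(\min\{d\sqrt{d\kappa},\kappa\})$ for diagonally dominant ones. They do not need block structure, but their gain over GD costs a power of $d$. Dereich et al. [6] prove that Adam locally attains the heavy-ball rate for the global condition number. Our Lemma 1 is a quantitative statement of the same kind, with an explicit neighborhood that is valid for all smaller step sizes as well. The works [8, 9] explain the advantage of sign methods and Adam through $\ell_\infty$-smoothness.

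**Multiscale optimization.** The closest work in spirit is that of Kelner et al. [7], who use a different step size for each spectral band. They consider $m$ components with separated spectra on unknown orthogonal subspaces. Their recursive method needs about $\prod_i\sqrt{\kappa_i}\cdot\log^{m-1}\kappa$ iterations, and they prove a nearly matching lower bound. They also note that the product becomes a sum if the decomposition is supplied. We show that, for coordinate blocks, Adam avoids the product without being given the decomposition.

**Sources of the techniques.** That Adam with large $\epsilon$ approaches momentum SGD is well known [10], and increasing $\epsilon$ over time appears in [11]. The choice $\beta_1=\beta_2$ and its mean–variance interpretation are studied in [12]. Acceleration by momentum is due to Polyak [13], and energies with a position–momentum cross term are a standard way to analyze it. Geometric step decay for normalized methods is classical [14]. Our cycles resemble warm restarts [15]. Proposition 1 uses the classical Chebyshev argument [4], with an initial point that makes the frozen preconditioner scalar.

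## B Proofs

### B.1 Proof of Proposition 1

For $k=0,\dots,T$, let
$$\mu_k=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{k\pi}T,\qquad \alpha_k=\prod_{i\ne k}\frac{\mu_i}{\mu_i-\mu_k}.$$
Then $1=\mu_0<\dots<\mu_T=\kappa$, and $\alpha_k$ has sign $(-1)^k$. By Lagrange interpolation, $p(0)=\sum_k\alpha_kp(\mu_k)$ whenever $\deg p\le T$.

Apply this to $C_T\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$, where $C_T$ is the Chebyshev polynomial. Its value at $\lambda=\mu_k$ is $(-1)^k$, so
$$Z:=\sum_k|\alpha_k|=C_T\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^T.$$

Choose $N$ with $N|\alpha_k|\ge1$ for all $k$. Let $H$ be diagonal, with $\mu_k$ repeated $n_k=\lceil N\mu_k|\alpha_k|\rceil$ times. Then $N|\alpha_k|\le n_k/\mu_k\le2N|\alpha_k|$. Take blocks of size one, $h=0$ and $w^0=H^{-1}\mathbf 1$. This gives $g^0=\mathbf 1$ and $r=\kappa^2$.

If $\beta_2=1$, then $v^t=\mathbf 1$ for all $t$, so Adam also satisfies the span condition. Under that condition, $w^T=p(H)w^0$ for some $p$ with $\deg p\le T$ and $p(0)=1$. Cauchy–Schwarz gives $1\le Z\sum_k|\alpha_k|p(\mu_k)^2$. Hence
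$$\frac{\mathcal L(w^T)}{\mathcal L(w^0)}=\frac{\sum_k(n_k/\mu_k)p(\mu_k)^2}{\sum_kn_k/\mu_k}\ge\frac{\sum_k|\alpha_k|p(\mu_k)^2}{2Z}\ge\frac1{2Z^2}.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

**Reduction to one block.** The blocks evolve independently under (1). Fix a block in band $j$. Dividing its loss and every $\epsilon_t$ by $\Lambda_j$ leaves its iterates unchanged. In B.2 and B.3, the symbols $H,g,m,v,u,\epsilon$ refer to this normalized block unless stated otherwise. Thus $I/K\preceq H\preceq I$.

Let $x^t$ be the block's part of $w^t-w^*$, and define
$$f_t=\tfrac12(x^t)^THx^t,\qquad S_t=\max\big\{\sqrt{2f_t},\ \|\sqrt{v^t}\|\big\}.$$
Then
$$2f_t/K\le\|g^t\|^2\le2f_t,\qquad \|x^t\|\le\sqrt K\,S_t.\tag{3}$$

Since $\beta_1=\beta_2$, both moments use the same probability weights, $\pi_{t,0}=\beta^t$ and $\pi_{t,\tau}=\theta\beta^{t-\tau}$ for $1\le\tau\le t$:
$$m^t=\sum_\tau\pi_{t,\tau}g^\tau,\qquad v^t=\sum_\tau\pi_{t,\tau}(g^\tau)^2.$$
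By Jensen's inequality,
$$|m^t_i|\le\sqrt{v^t_i},\qquad \|u^t\|_\infty\le1.\tag{4}$$

**Lemma 1** (Small gradients). Suppose that $\eta,\epsilon$ are constant for $n$ steps from time $t_0$, that $s:=\theta\eta/\epsilon\le1/4$, and that $S_{t_0}\le\theta^2\epsilon/10$. Then
$$S_{t_0+n}\le S_{t_0}/\theta.$$
If $s=1/4$, then also
$$S_{t_0+n}\le\sqrt2\,\theta^{-1}e^{-\theta n/12}S_{t_0}.$$

*Proof.* Put
$$a=H^{1/2}x,\qquad c=\frac{\sqrt s}\theta m,\qquad \Omega=(sH)^{1/2},\qquad \xi=\operatorname{diag}\Big(\frac{\sqrt v}{\sqrt v+\epsilon}\Big)c.$$
Then $\eta u=\sqrt s\,(c-\xi)$, and one step of (1) reads
$$a^+=a-\Omega c+\Omega\xi,\qquad c^+=\beta c+\Omega a^+ .$$

*Step 1: an energy for each mode.* Work in an orthonormal eigenbasis of $\Omega$. For now, let $a,c,\xi$ be the components along an eigenvector with eigenvalue $\omega\in(0,1/2]$. Define
$$\sigma=\min\Big\{1,\frac\omega{2\theta}\Big\},\qquad b=\omega+\frac{\sigma^2\theta}\omega,\qquad q(a,c)=a^2+c^2-b\,ac .$$
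Since $\theta\le1/4$, both $\omega$ and $\sigma^2\theta/\omega$ are at most $\sigma/2$. So $0<b\le1$ and
$$\tfrac12(a^2+c^2)\le q(a,c)\le\tfrac32(a^2+c^2).\tag{5}$$
The update with $\xi=0$ is $a'=a-\omega c$ and $c'=\omega a+(\beta-\omega^2)c$. Expanding gives
$$\frac{q(a,c)-q(a',c')}\theta=\sigma^2a^2+\Big[(1-2\sigma^2)\omega-\frac{\sigma^2\theta}\omega\Big]ac+\big[1+(1-\sigma^2)(\beta-\omega^2)\big]c^2 .$$
The coefficient of $ac$ has absolute value at most $\sigma$, and that of $c^2$ is at least $1$. Therefore
$$q(a',c')\le q(a,c)-\tfrac\theta2(\sigma^2a^2+c^2).$$

*Step 2: the perturbation.* The true update is $(a^+,c^+)=(a'+\omega\xi,\ c'+\omega^2\xi)$, so
$$q(a^+,c^+)-q(a',c')=\omega\xi\big[(2-b\omega)a'+(2\omega-b)c'\big]+\omega^2(1-\sigma^2\theta)\xi^2 .$$
We have $|a'|\le|a|+|c|/2$ and $|c'|\le|a|/2+|c|$. The bracket is thus at most $2|a'|+|c'|\le\frac52|a|+2|c|$ in absolute value. Since $\omega\le\sigma/2\le1/2$, the right side is at most
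$$2|\xi|\sqrt{\sigma^2a^2+c^2}+\xi^2/4 .$$

Let $U$ and $D$ be the sums over all modes of $q(a,c)$ and of $\sigma^2a^2+c^2$. Returning to vectors, Cauchy–Schwarz gives
$$U^+\le U-\tfrac\theta2D+2\|\xi\|\sqrt D+\|\xi\|^2/4 .$$
If $\|\sqrt v\|\le\theta\epsilon/10$, then $\|\xi\|\le\theta\|c\|/10\le\theta\sqrt D/10$, and so
$$U^+\le U-\tfrac\theta4D.\tag{6}$$

*Step 3: induction.* Put $B=S_{t_0}/\theta\le\theta\epsilon/10$. By (4) and (5),
$$U_{t_0}\le\tfrac32(1+s/\theta^2)S_{t_0}^2\le\tfrac32\big(\tfrac1{16}+\tfrac14\big)B^2\le B^2/2 .$$
Suppose $U_t\le B^2/2$ and $\|\sqrt{v^t}\|\le B$, as holds at $t_0$. Then (6) applies and gives $\|g^{t+1}\|^2\le2f_{t+1}\le2U_{t+1}\le B^2$. Moreover,
$$\|\sqrt{v^{t+1}}\|^2=\beta\|\sqrt{v^t}\|^2+\theta\|g^{t+1}\|^2\le B^2.\tag{7}$$
This proves the first claim.

If $s=1/4$, every mode has $\omega\ge1/(2\sqrt K)=2\theta$, so $\sigma=1$ and $D\ge2U/3$. With $\rho=1-\theta/6$, inequality (6) gives $2f_{t_0+k}\le\rho^kB^2$. The identity in (7) then gives $\|\sqrt{v^{t_0+k}}\|^2\le2\rho^kB^2$ by induction, because $2\beta+\theta\rho\le2\rho$. The second claim follows. $\blacksquare$

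**Completing the proof.** Let $R_k=(1+n\Gamma)^kR$. By (4), each coordinate moves at most $n\Gamma R_{k-1}$ during stage $k$. Hence $\|x^t\|\le\sqrt{\bar d}\,R_{j-1}$ for all $t\le(j-1)n$. Since $v^t$ averages past squared gradients,
$$S_{(j-1)n}\le\sqrt{\bar d}\,R_{j-1}.$$

In a stage $k\ge j$, the normalized parameters satisfy
$$s=\frac{\Lambda_j}{4\Lambda_k}\le\frac14,\qquad \frac{\theta^2\epsilon}{10}\ge\frac{4\theta^3\Gamma R_{k-1}}{10}\ge\sqrt{\bar d}\,R_{j-1}.$$
Lemma 1 therefore applies in stage $j$, with $s=1/4$. Induction on $k=j,\dots,J$ now gives
$$S_{kn}\le\sqrt{2\bar d}\;\theta^{-(k-j+1)}e^{-\theta n/12}R_{j-1}\le\frac{\delta R}{\sqrt K}.$$
The last inequality follows from (2), and it supplies the hypothesis of Lemma 1 for the next stage. By (3), $\|x^T\|\le\delta R$ for every block.

It remains to bound $n$. Put $y=\theta n/12$. Then $(1+n\Gamma)/\theta\le24y\Gamma/\theta^2$, and $J\ln y\le y/2+J\ln(2J)$. So (2) holds as soon as
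$$y\ge2\ln(1/\delta)+\ln(2K\bar d)+2J\ln(48J\Gamma/\theta^2).$$
This gives the stated order of $T=Jn$. $\blacksquare$

### B.3 Proof of Theorem 2

We keep the normalization of B.2. When gradients may be large, we compare Adam's direction with the memoryless direction $\phi^t=g^t/(|g^t|+\epsilon)$. Define
$$\zeta^t=\Big(\sum_\tau\pi_{t,\tau}(g^\tau-g^t)^2\Big)^{1/2},\qquad E_t=\|\zeta^t\|,\qquad G_t=(g^t)^T\phi^t,\qquad z_t=\sqrt{2f_t/K}.$$
We drop the index $t$ and mark the next step by $+$.

For $\tau\le t$ we have $\pi_{t+1,\tau}=\beta\pi_{t,\tau}$, and also $\|g^+-g\|\le\eta\|u\|$. Minkowski's inequality gives
$$E^+\le\sqrt\beta\,(E+\eta\|u\|).\tag{8}$$

Jensen's and Minkowski's inequalities give $|m_i-g_i|\le\zeta_i$ and $\big|\sqrt{v_i}-|g_i|\big|\le\zeta_i$. Combining these with (4) and the identity
$$(u_i-\phi_i)(|g_i|+\epsilon)=u_i(|g_i|-\sqrt{v_i})+m_i-g_i,$$
we obtain
$$|u_i-\phi_i|\le\frac{2\zeta_i}{|g_i|+\epsilon}.\tag{9}$$
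In particular, $g^Tu\ge G-2\|\phi\|E$. Since $H\preceq I$,
$$f^+\le f-\eta G+2\eta\|\phi\|E+\tfrac12\eta^2\|u\|^2.\tag{10}$$
Finally, $\|g\|\ge z$ by (3), so
$$G\ge\frac{\|g\|^2}{\|g\|+\epsilon}\ge\frac{z^2}{z+\epsilon}\ge z-\epsilon.\tag{11}$$

Call the block *$\eta$-tracked* at time $t$ if
$$\sqrt{\bar d}\,E_t\le4y\quad\text{and}\quad z_t\le100y,\qquad\text{where } y=\bar d\eta/\theta.$$
An $\eta$-tracked block is $\eta'$-tracked for every $\eta'\ge\eta$.

**Lemma 2** (Decay). Run Adam with a constant $\eta\ge\theta\epsilon/32$. An $\eta$-tracked block remains $\eta$-tracked. A $2\eta$-tracked block is $\eta$-tracked after $N_1$ steps.

*Proof.* In both cases we start with $\sqrt{\bar d}E\le8y$ and $z\le200y$. By (4) and (8),
$$\sqrt{\bar d}E^+-2y\le(1-\theta/2)\big(\sqrt{\bar d}E-2y\big).$$
So $\sqrt{\bar d}E\le8y$ throughout. The bound $\sqrt{\bar d}E\le4y$ is preserved once it holds, and it holds after $N_1\ge200/\theta$ steps.

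Now use $\|\phi\|,\|u\|\le\sqrt{\bar d}$, $\epsilon\le32y$ and $\eta\bar d\le y$ in (10) and (11). This gives $f^+\le f-\eta(z-49y)$, that is,
$$(z^+)^2\le z^2-\frac{2\eta}K(z-49y).$$

- If $z\ge98y$, then $(z^+)^2\le z^2-\eta z/K$, so $z^+\le z-\eta/(2K)$.
- If $z<98y$, then $(z^+)^2\le(98^2+98)y^2<(100y)^2$.

Thus $z\le100y$ is preserved. It is reached within $N_1$ steps, because $N_1\eta/(2K)\ge100y$. $\blacksquare$

**Lemma 3** (Hold). Let $\eta=\theta\epsilon/32$, and suppose the block is $\eta$-tracked. After $N_2$ steps with this learning rate, $S\le\theta^2\epsilon/10$.

*Proof.* Put $\gamma=\eta/\epsilon=\theta/32$. From $\|\phi\|^2\le G/\epsilon$ and (9),
$$2\eta\|\phi\|E\le\tfrac12\eta G+2\gamma E^2,\qquad \eta^2\|u\|^2\le2\gamma\eta G+8\gamma^2E^2 .$$
Squaring (8) and applying Young's inequality with parameter $\theta/2$ gives
$$(E^+)^2\le(1-\theta/2)E^2+\tfrac2\theta\eta^2\|u\|^2 .$$
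Add this to (10), and let $W=f+E^2$. Since $\frac12+\frac2\theta\le\frac3\theta$,
$$W^+\le W-\Big(\frac12-\frac{6\gamma}\theta\Big)\eta G-\Big(\frac\theta2-2\gamma-\frac{24\gamma^2}\theta\Big)E^2\le W-\frac{\eta G}4-\frac{\theta E^2}4 .$$

Here $y=\bar d\epsilon/32$, so initially $W\le5016Ky^2\le5K\bar d^2\epsilon^2$. As $W$ does not increase, $z+\epsilon\le5\bar d\epsilon$ throughout. By (11),
$$\frac{\eta G}4\ge\frac{\theta f}{320K\bar d}\ge\frac f{2N_1}.$$
Also $\theta/4\ge1/(2N_1)$, so $W^+\le(1-\frac1{2N_1})W$. After $N_2$ steps, using $K\theta^2=1/16$,
$$W\le5K\bar d^2\epsilon^2\Big(\frac{\theta^3}{10\bar d}\Big)^2=\frac5{16}\Big(\frac{\theta^2\epsilon}{10}\Big)^2 .$$
Finally, $\|\sqrt v\|\le\|g\|+E$, so $S\le\sqrt{2f}+E\le\sqrt{3W}\le\theta^2\epsilon/10$. $\blacksquare$

**Completing the proof.** Here we write $\epsilon$ for the original stabilizer and $\epsilon'=\epsilon/\Lambda_j$ for the normalized one. Then $\underline\eta_j=\theta\epsilon'/32$ and $\theta\bar\eta_j/\epsilon'=1/4$. The schedule consists of $P$ pieces with constant learning rate.

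*Before plateau $j$.* The block starts $\bar\eta_0$-tracked, since $E_0=0$ and $z_0\le\sqrt{\bar d}R$. Every learning rate up to the end of decay phase $j$ is at least $\underline\eta_j$. Each decay piece lasts $N_1$ steps and uses at least half the preceding rate, with $\bar\eta_0$ counted as the rate before the first piece. Each hold or plateau uses at least the preceding rate.

By Lemma 2, the block ends each of these pieces tracked at that piece's rate. In particular, it is $\underline\eta_j$-tracked when hold phase $j$ begins. Lemma 3 gives $S\le\theta^2\epsilon'/10$ at the end of that phase.

*Plateau $j$.* Lemma 1 applies with $s=1/4$. At the end of the plateau,
$$S\le\theta e^{-\theta N_3/12}\epsilon'\le\theta^{P+1}\delta\epsilon'/A .$$

*After plateau $j$.* At most $P-1$ pieces remain, all with $\eta\le\bar\eta_j$. By induction, Lemma 1 applies to each of them and multiplies the bound on $S$ by $1/\theta$. Indeed, this bound never exceeds $\theta^2\delta\epsilon'/A\le\theta^2\epsilon'/10$. By (3),
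$$\|x^T\|\le\frac{\sqrt K\,\delta\epsilon}{A\Lambda_j}\le\delta R .$$

*Counting steps.* We have $T=N_1\sum_jk_j+JN_2+JN_3$. Each $k_j$ is $O(\ell)$, so $P=O(J\ell)$. Also $N_1=O(\bar dK^{3/2})$, $N_2=O(N_1\ell)$, and
$$N_3\le48\sqrt K\ln(1/\delta)+O\big(J\sqrt K\,\ell\ln(2K)\big).$$
Summing these terms proves the theorem. $\blacksquare$

### B.4 Proof of Proposition 2

We use the original units. Let $M=\sqrt{\bar d/(1-\beta_2)}$ and $R_k=(1+nM)^kR$, where $n$ is the least positive integer with
$$\sqrt{K\bar d}\,(1+nM)^Je^{-n/(4K)}\le\delta .$$
In stage $k=1,\dots,J$, take $n$ steps with $\eta=\sqrt{\bar d}R_{k-1}$ and $\epsilon=\Lambda_k\eta$. Since $v^t\ge(1-\beta_2)(g^t)^2$, we have $\|u^t\|_\infty\le(1-\beta_2)^{-1/2}$. Hence $\|w^t-w^*\|_\infty\le R_k$ through stage $k$.

Fix a block in band $j$, with error $x$ and optimality gap $f$. Let $\epsilon=\Lambda_j\sqrt{\bar d}R_{j-1}$ be the stabilizer of stage $j$. At the start of that stage, all gradients of the block so far have norm at most $\epsilon$, and $f\le\epsilon^2/(2\Lambda_j)$.

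From then on, each update is $x^+=x-Qg$ with $Q$ diagonal and $0\prec Q\preceq I/\Lambda_j$. Smoothness gives $f^+\le f-\frac12g^TQg$. So $f$ never increases again, and $\|g\|^2\le2\Lambda_jf\le\epsilon^2$.

During stage $j$, this implies $\sqrt{v_i}\le\epsilon$ for every coordinate of the block, and hence $Q\succeq I/(2\Lambda_j)$. Strong convexity gives $\|g\|^2\ge2\Lambda_jf/K$, so $f^+\le(1-\frac1{2K})f$ in that stage. Therefore
$$\|x^T\|^2\le\frac{2Kf_T}{\Lambda_j}\le K\bar dR_{j-1}^2e^{-n/(2K)}\le\delta^2R^2 .$$

To bound $n$, put $y=n/(4K)$ and use $J\ln y\le y/2+J\ln(2J)$. The condition defining $n$ holds once
$$y\ge2\ln(1/\delta)+\ln(K\bar d)+2J\ln(16JKM),$$
which gives the stated order of $T=Jn$. $\blacksquare$
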